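# VERIFYING THE FUNCTION OF POSTERIOR ASSUMPTION IN BIASED POSITIVE-UNLABELED LEARNING: MINIMAX RATES AND A DIMENSION-FREE AUDIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In biased Positive-Unlabeled (PU) learning, the probability that a positive instance is labeled depends on its features. Suppose that this propensity score is a function of the class posterior (the FOP assumption) and that the induced link between the two posteriors is invertible. Then the bias can be removed by calibrating a naive classifier on a few fully labeled instances. Whether the assumption can be verified without estimating the propensity score was left open. We answer this question for Hölder-smooth posteriors by determining the minimax separation rate, up to logarithms, in terms of both sample sizes and the regularity of the link. With a random calibration set and an unrestricted link, verification is as hard as estimating the propensity score, however large the PU sample is. With a regular link and enough PU data, the dimension-dependent factor in the number of true labels drops to its square root. If the instances to be labeled may be chosen, then $\widetilde O(\varepsilon^{-2})$ true labels, requested in one batch, detect every violation of size $\varepsilon$. This holds in every fixed dimension and needs no regularity of the link. We prove matching lower bounds for both kinds of data.

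## 1 INTRODUCTION

### 1.1 MOTIVATION

PU data consist of confirmed positive instances and of instances whose class is unknown (Elkan and Noto, 2008; Bekker and Davis, 2020). Such data cannot distinguish a rare disease from a rarely reported one, so every PU method rests on an assumption about the labeling mechanism. Some methods fit a model for the propensity score (Bekker et al., 2019; Gong et al., 2021). Others tie it to the class posterior (He et al., 2018; Kato et al., 2019; Gerych et al., 2022). The Function of Posterior (FOP) assumption of Teisseyre et al. (2025) unifies the second group.

Anonymous (2027) observed that under FOP with an invertible link, the class posterior is a monotone transformation of the probability of being labeled. Their method, PUCal, estimates the latter by the non-traditional classifier (NTC) and learns the transformation from a small calibration set. If the assumption fails, the resulting bias need not vanish with more data. Their paper closes by asking how FOP can be verified, and suggests that this may be difficult without estimating the propensity score.

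Earlier tests do not answer this question. Teisseyre et al. (2024) test whether the propensity score is constant, given the class prior. Calibration tests (Lee et al., 2023) miss the violation, because a recalibrated score can be calibrated and still differ from the posterior. This gap is the grouping loss, for which Perez-Lebel et al. (2023) estimate a lower bound. Goodness-of-fit theory (Ingster and Suslina, 2003) gives rates when the null model is known or small. Here the null contains an unknown function of all the features, composed with an unknown link.

The same type of hypothesis occurs in econometrics. Frandsen et al. (2023) test a slope-restricted link between two sets of group means. Deaner and Kwon (2025) assume that two regression functions are comonotone and leave the design of powerful tests open. To our knowledge, no minimax rates have been published for testing comonotonicity of two unknown smooth regression functions.

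### 1.2 CONTRIBUTION

We determine how much data of each kind is needed to detect a violation of size $\varepsilon$. Let both posteriors be $\beta$-smooth functions of $d$ features, and let the link have Hölder regularity $\alpha$. The value $\alpha=0$ means that the link is only monotone, and $\alpha=1$ corresponds to the bounded derivative assumed in the analysis of PUCal. We call an observed true class a *gold label*. Up to logarithms, the sample sizes are as follows, with the PU sample always at least as large as the gold one.

| Task | Gold labels | PU instances |
|---|---|---|
| Estimating the propensity score (classical) | $\varepsilon^{-2-d/\beta}$ | $\varepsilon^{-2-d/\beta}$ |
| Verification, random gold labels, $\alpha=0$ | $\varepsilon^{-2-d/\beta}$ | $\varepsilon^{-2-d/\beta}$ |
| Verification, random gold labels, $0<\alpha\le1$ | $\varepsilon^{-2-d/(2\beta)}$ | $\varepsilon^{-2/\alpha-d/\beta}$ |
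| Verification, random gold labels, $1\le\alpha\le2$ | $\varepsilon^{-2-d/(2\beta)}$ | $\varepsilon^{-(2+d/\beta)/\alpha}$ |
| Verification, chosen gold labels, $\alpha\in\{0,1\}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2-d/\beta}$ |

Thus the suspected difficulty is real for the bare assumption with a random calibration set. It disappears if the link is regular or if the calibration set is chosen.

The lower bounds and the last row hold for all $d$ and $\beta$. The upper bounds for random gold labels assume a known feature density and $d\ge6$, and also $d\ge2\beta$ when $0<\alpha<1$.

Several tools come from earlier work:

- Our statistic is a cross-fitted quadratic form with a first-order correction, in the spirit of Robins et al. (2008) and Newey and Robins (2018).
- One step uses pairwise tests between convex sets (Le Cam, 1973; Birgé, 2006).
- The lower bounds use random signs (Ingster and Suslina, 2003) and the moment-matching priors developed for positivity testing by Juditsky and Nemirovski (2002).
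- The audit adapts dyadic comparisons and multiscale sampling from noiseless property testing (Ergün et al., 2000; Dodis et al., 1999; Berman et al., 2014).

The main new step for the upper bounds is a reduction of the null to a short list of predictions using PU data alone. For the lower bounds, it is a single construction that hides an order reversal from both samples for every $\alpha$.

## 2 BACKGROUND

### 2.1 BIASED PU LEARNING

An instance has features $x_i$, a class $y_i\in\{0,1\}$ and a label indicator $s_i\le y_i$. Write $y(x)$ and $s(x)$ for the conditional means of $y_i$ and $s_i$ given $x_i=x$. The propensity score is $e(x)=s(x)/y(x)$. We observe an iid sample $\mathcal D_{PU}$ of $n$ pairs $(x_i,s_i)$. In Section 3 we also observe an independent iid sample $\mathcal D_{cal}$ of $m=n_{cal}$ pairs $(x_i,y_i)$. Throughout, $n\ge m\ge3$.

The features have a density $p$ on $\mathcal X=[0,1]^d$ with $0<p_-\le p\le p_+$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(p)$. Fix $\beta>0$ and $L\ge2$, and let $\Sigma$ be the closed Hölder ball of smoothness $\beta$ and radius $L$ of functions $\mathcal X\to[0,1]$. It is convex and compact in the sup norm. We assume that $s,y\in\Sigma$ and $s>0$.

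We put $D=d/\beta$ and $\ell=\log(1/\varepsilon)$. Constants $c,C>0$ depend only on $d,\beta,\alpha,L,p_-,p_+$ and may change from line to line. We take $\varepsilon$ below a small constant.

Divide $\mathcal X$ into $k\asymp\varepsilon^{-D}$ congruent cubes, called *cells*, whose side is a small multiple of $\varepsilon^{1/\beta}$. Let $\Pi$ be the orthogonal projection onto functions that are polynomials of degree less than $\beta$ on each cell. Put $\|f\|_Q^2=E[f(x)^2\mid x\in Q]$. Equivalence of norms on polynomials and Taylor's theorem give

$$\sup_Q|\Pi f|\le C\|f\|_Q\quad\text{for all }f,\qquad \|f-\Pi f\|_\infty\le\varepsilon/2\quad\text{for }f\in\Sigma. \tag{1}$$

We will use the following standard fact.

**Lemma 1.** *Let $f\in\Sigma$ be the regression function of a binary response.*

*(a) Let $a\in[\varepsilon,1]$ and $\eta\le1/2$. Given $Ca^{-2}\log(1/\eta)$ iid observations from a cell $Q$, the least squares polynomial is within $a$ of $f$ on all of $Q$ with probability at least $1-\eta$.*

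*(b) Given $C\ell\varepsilon^{-2-D}$ iid observations, one can find $\widehat f\in\Sigma$ such that $\|\widehat f-f\|_\infty\le\varepsilon$ with probability at least $0.99$.*

*Neither estimator uses $p$.*

*Proof.* Rescale $Q$ to the unit cube. The coefficients of $\Pi f$ solve a linear system of fixed size, whose Gram matrix has smallest eigenvalue at least $c$. By Hoeffding's inequality, all entries of the empirical system are within a small multiple of $a$ of their means. Together with (1) this proves (a).

For (b), every cell receives at least half of its expected number of observations with high probability. Apply (a) in every cell with $\varepsilon/2$ in place of $\varepsilon$, take a union bound, and replace the fit by a nearest element of $\Sigma$. □

Without FOP, estimating $e$ to accuracy $\varepsilon$ requires order $\varepsilon^{-2-D}$ gold labels even if $s$ is known. For constant $s$, this is ordinary nonparametric regression (Stone, 1982).

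### 2.2 ASSUMPTIONS ON LABELING MECHANISM

FOP states that $e=g\circ y$ for some $g:(0,1)\to(0,1)$. PUCal also requires $w(t)=tg(t)$ to be strictly monotone, and then $w$ is increasing because $0<w(t)<t$. Together these conditions give $y=h\circ s$ with a strictly increasing *link* $h$. Conversely, such a link yields $e=h^{-1}(y)/y$. This property, also known as invariance of order (Kato et al., 2019), is our null hypothesis.

Let $\mathcal H_0$ be the set of strictly increasing functions $[0,1]\to\mathbb R$. Define $\mathcal H_\alpha\subset\mathcal H_0$ by the following conditions.

- For $0<\alpha\le1$: $|h(t)-h(t')|\le L|t-t'|^\alpha$.
- For $1<\alpha\le2$: $h'\le L$ and $|h'(t)-h'(t')|\le L|t-t'|^{\alpha-1}$.

**Assumption (FOP$_\alpha$).** *We have $y=h\circ s$ for some $h\in\mathcal H_\alpha$.*

The size of a violation is the distance of the points $(s(x),y(x))$ from the nearest admissible curve:

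$$\Delta_\alpha(s,y)=\inf\big\{\|s-u\|+\|y-h\circ u\|:\ h\in\mathcal H_\alpha,\ u:\mathcal X\to[0,1]\text{ measurable}\big\}.$$

This quantity is 1-Lipschitz in each argument, and $\Delta_0\le\Delta_\alpha$. For $\alpha\ge1$ it is within a factor $L$ of $\inf_{h\in\mathcal H_\alpha}\|y-h\circ s\|$, the error left after the best calibration of a perfect NTC. We let both coordinates move because, when links can be steep, an invisible change of $s$ may explain a large change of $y$.

A test *works at resolution $\varepsilon$* if its largest rejection probability under FOP$_\alpha$ and its largest acceptance probability under $\Delta_\alpha\ge\varepsilon$ sum to at most $1/3$. Let $\varepsilon_\alpha^*(n,m)$ be the infimum of the resolutions attainable from $\mathcal D_{PU}$ and $\mathcal D_{cal}$.

## 3 VERIFICATION VIA A RANDOM CALIBRATION SET

### 3.1 TESTING THE CALIBRATED CLASSIFIER

In this section $p$ is known. A *candidate* is a pair $(f,b)$ of functions on $\mathcal X$. It predicts that $y\approx f+bs$, and its residual is $R=y-f-bs$. The term $bs$ lets us correct the error of the NTC to first order. Split $\mathcal D_{PU}$ into four parts of nearly equal size, and $\mathcal D_{cal}$ into two.

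**Step 1.** From the first two PU parts, construct the finite list $\mathcal L$ of candidates given by Lemma 2 below.

**Step 2.** Let $(\phi_l)$ be an orthonormal basis of the range of $\Pi$. For $j=1,2$, let $\widetilde y_j$ be the function whose $l$-th coefficient is the average of $y_i\phi_l(x_i)$ over the $j$-th half of $\mathcal D_{cal}$. Define $\widetilde s_1,\widetilde s_2$ in the same way from the last two PU parts.

**Step 3.** For every candidate compute

$$T(f,b)=\langle\widetilde y_1-f-b\widetilde s_1,\ \widetilde y_2-f-b\widetilde s_2\rangle.$$

Accept FOP$_\alpha$ if some candidate has $T(f,b)\le C_*\varepsilon^2$, for a suitable constant $C_*$. Otherwise reject.

The procedure is designed for sample sizes

$$m\ge C\varepsilon^{-2-D/2},\qquad n\ge C\ell^2\varepsilon^{-(2+D\min(\alpha,1))/\alpha}. \tag{2}$$

At the smallest such $m$, the noise in $\widetilde y_j$ has order $\varepsilon^{1-D/4}$, which diverges if $d>4\beta$. The test therefore does not rely on accurate estimates of $y$ or $e$.

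For a list $\mathcal L$, let $N(t)$ be the sup-norm covering number of its functions $b$ at radius $t$. Put $I(\mathcal L)=1+\int_0^\infty\sqrt{\log N(t)}\,dt$.

**Lemma 2.** *Let $0<\alpha\le2$ and $d\ge6$, with $d\ge2\beta$ if $\alpha<1$. Under (2), the first two PU parts yield a list which, with probability at least $0.95$, has the following properties.*

*(L1) Under FOP$_\alpha$, some candidate has $\|R\|\le C\varepsilon$.*

*(L2) Whether or not FOP$_\alpha$ holds, every candidate has $\|R\|\ge\Delta_\alpha(s,y)-C\varepsilon$.*

*(L3) All $f$ and $b$ are bounded by $C$. If the list is nonempty, then $\log|\mathcal L|\le C\varepsilon^{-D/2}$ and $I(\mathcal L)\sqrt{k/(mn)}\le C\varepsilon^2$.*

The proof is in Appendix A.1. A net of all possible posteriors has log-size of order $\varepsilon^{-D}$, so the PU data reduce the log-size to at most its square root.

### 3.2 SEPARATION BOUNDS

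**Theorem 1.** *Let $0\le\alpha\le2$ and*

$$r_\alpha=\min\Big\{m^{-\frac{\beta}{2\beta+d}},\ n^{-\frac{\alpha\beta}{2\beta+d\min(\alpha,1)}}\Big\}.$$

*Assume $d\ge6$, and also $d\ge2\beta$ if $0<\alpha<1$. Then*

$$c\Big(m^{-\frac{2\beta}{4\beta+d}}+\frac{r_\alpha}{\log^6m}\Big)\ \le\ \varepsilon^*_\alpha(n,m)\ \le\ C\Big(m^{-\frac{2\beta}{4\beta+d}}+r_\alpha\log^2m\Big).$$

*The lower bound holds for all $d\ge1$ and $\beta>0$. It remains true if the alternatives must be separated in $\Delta_0$, that is, from every increasing link.*

Appendices A.2 and A.3 contain the proof. Its main probabilistic step is the following lemma.

**Lemma 3.** *Assume (2) and fix a list satisfying (L3). With probability at least $0.95$, all its candidates satisfy*

$$\big|T(f,b)-\|R\|^2\big|\le C\varepsilon\|R\|+C\varepsilon^2.$$

*Proof.* Put $\zeta_j=\widetilde y_j-\Pi y$, $\nu_j=\widetilde s_j-\Pi s$ and $\bar R=\Pi y-f-b\Pi s$. The four noise terms are independent and centered. By (1), $\|\bar R-R\|_\infty\le C\varepsilon$. We have

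$$T=\|\bar R\|^2+\sum_{j=1}^2\langle\bar R,\zeta_j-b\nu_j\rangle+\langle\zeta_1,\zeta_2\rangle-\langle\zeta_1,b\nu_2\rangle-\langle\zeta_2,b\nu_1\rangle+\langle\nu_1,b^2\nu_2\rangle. \tag{3}$$

For a fixed function $v$, the variable $\langle v,\zeta_j\rangle$ is a centered average of terms $y_i(\Pi v)(x_i)$. These have second moment at most $\|v\|^2$ and are bounded by $C\|v\|_\infty$. The same holds for $\nu_j$. Since $\log(2|\mathcal L|)/m\le C\varepsilon^2$, Bernstein's inequality and a union bound show that, with probability at least $0.99$, all linear terms in (3) have absolute value at most $C\varepsilon\|\bar R\|+C\varepsilon^2$.

Summing variances over the basis gives $E\|\zeta_j\|^2\le Ck/m$ and $E\|\nu_j\|^2\le Ck/n$. Conditioning on $\zeta_2$ then gives $E\langle\zeta_1,\zeta_2\rangle^2\le Ck/m^2\le C\varepsilon^4$.

Next condition on $\nu_2$, and let $G(x)=\|\nu_2\|_Q$ for $x\in Q$. Then $\|G\|=\|\nu_2\|$, and (1) implies

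$$\big|\Pi\big((b-b')\nu_2\big)(x)\big|\le C\|b-b'\|_\infty G(x).$$

After symmetrization, the process $b\mapsto\langle\zeta_1,b\nu_2\rangle$ is therefore conditionally sub-Gaussian for the metric $Cm^{-1/2}\|G\|_m\|b-b'\|_\infty$, where $\|G\|_m$ is the empirical norm. Dudley's entropy bound yields

$$E\max_b|\langle\zeta_1,b\nu_2\rangle|\le CI(\mathcal L)\,m^{-1/2}E\|\nu_2\|\le CI(\mathcal L)\sqrt{k/(mn)}\le C\varepsilon^2.$$

The last two terms of (3) are bounded in the same way, because $n\ge m$ and $b\mapsto b^2$ is Lipschitz on bounded sets. Markov's inequality completes the proof. □

**Corollary 1.** *Let $d\ge6$ and $\beta>0$.*

*(i) Up to powers of $\log m$, $\varepsilon_0^*$ has order $m^{-\beta/(2\beta+d)}$ for every $n\ge m$. This is the rate of propensity score estimation.*

*(ii) Up to powers of $\log m$, $\varepsilon_1^*$ has order $m^{-2\beta/(4\beta+d)}+n^{-\beta/(2\beta+d)}$.*

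*(iii) If $\alpha>(4\beta+2d)/(4\beta+d)$, then $\varepsilon_\alpha^*\asymp m^{-2\beta/(4\beta+d)}$ for every $n\ge m$, with no logarithmic gap.*

**Remark 1.** For Lipschitz links, verification needs essentially as many PU instances as learning $s$. For smoother links it needs fewer. With $n=m$ in (iii), the test detects violations that are polynomially smaller than the minimax estimation error of either posterior.

**Remark 2.** The proof of the upper bound applies unchanged to any nonempty subfamily of $\mathcal H_\alpha$, with the distance defined through that subfamily. It also never uses $s\le y$. It therefore covers parametric labeling mechanisms with links in $\mathcal H_\alpha$, as well as any two binary regressions with a common design.

## 4 VERIFICATION VIA A CHOSEN CALIBRATION SET

### 4.1 AUDIT PROCEDURE

Gold labels are often obtained by sending selected records to an expert. Suppose that there is no $\mathcal D_{cal}$, but the test may request the classes of at most $m$ instances of $\mathcal D_{PU}$, possibly adaptively. Let $\varepsilon_\alpha^{aud}(n,m)$ be the best resolution in this model. We treat $\alpha\in\{0,1\}$, and $p$ need not be known.

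Put $\omega(t)=\Lambda\max(t,0)$, where $\Lambda=L$ if $\alpha=1$, $\Lambda=\infty$ if $\alpha=0$, and $\infty\cdot0=0$. FOP$_\alpha$ implies

$$y(x)-y(x')\le\omega(s(x)-s(x'))\quad\text{for all }x,x'. \tag{4}$$

Let $\varepsilon=2^{-J}$ and split $\mathcal D_{PU}$ into three parts.

**Step 1.** From the first part, fit the NTC $\widehat s$ to sup-norm accuracy $\varepsilon$ by Lemma 1(b). For every level $t\in\varepsilon\mathbb Z\cap[0,1]$, fix an *anchor* $z_t\in\mathcal X$ with $|\widehat s(z_t)-t|\le\varepsilon$, if one exists. For $x\in\mathcal X$, let $A(x)$ consist of the existing anchors at the following $O(\ell)$ levels:

- all levels within $8\varepsilon$ of $\widehat s(x)$;
- for each $j=1,\dots,J$, the smallest multiple of $2^{-j}$ that is at least $\widehat s(x)+3\varepsilon$, and the largest that is at most $\widehat s(x)-3\varepsilon$.

**Step 2.** For each $i=0,\dots,J$, put $a_i=2^i\varepsilon$ and take $4^i$ new feature vectors from the second part, called *probes* of scale $i$. Estimate $y$ at each probe $x$ and at each point of $A(x)$ by Lemma 1(a), with accuracy $a_i$. For each estimate, request the classes of the first $\lceil C\ell a_i^{-2}\rceil$ instances of the third part that lie in the relevant cell.

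**Step 3.** Define

$$v(x,x')=y(x)-y(x')-\omega\big(\widehat s(x)-\widehat s(x')+2\varepsilon\big).$$

Reject if, for some probe $x$ of some scale $i$ and some $z\in A(x)$, the plug-in estimate of $v(x,z)$ or $v(z,x)$ exceeds $2a_i$.

Each scale uses at most $C\ell^2\varepsilon^{-2}$ gold labels, so the total is at most $C\ell^3\varepsilon^{-2}$. All requests are made before any answer is seen.

### 4.2 SEPARATION BOUNDS

**Theorem 2.** *For all $d\ge1$, $\beta>0$ and $\alpha\in\{0,1\}$,*

$$c\Big(\frac1{\sqrt m}+\frac{n^{-\frac\beta{2\beta+d}}}{\log^6n}\Big)\ \le\ \varepsilon_\alpha^{aud}(n,m)\ \le\ C\Big(\sqrt{\frac{\log^3m}{m}}+\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+d}}\Big).$$

*The upper bound is attained by the procedure above. The lower bound holds for adaptive tests that know $p$.*

The lower bound is proved in Appendix A.3. The upper bound rests on the fact that comparisons with anchors account for the whole violation. Let $V(x)\in[0,1]$ be the largest of $0$ and the numbers $v(x,z),v(z,x)$ for $z\in A(x)$.

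**Lemma 4.** *If $\|\widehat s-s\|_\infty\le\varepsilon$, then $\Delta_\alpha(s,y)\le\|V\|+C\varepsilon$.*

*Proof.* We first show that any two points $x,x'$ have a common anchor $z\in A(x)\cap A(x')$ with

$$\omega(\widehat s(x)-\widehat s(z)+2\varepsilon)+\omega(\widehat s(z)-\widehat s(x')+2\varepsilon)\le\omega(\widehat s(x)-\widehat s(x')+22\varepsilon). \tag{5}$$

Suppose that $|\widehat s(x)-\widehat s(x')|<7\varepsilon$. A level within $\varepsilon$ of $\widehat s(x)$ has an anchor, since $x$ itself qualifies, and this anchor is common. The left side of (5) is at most $15\varepsilon\Lambda$, so (5) holds.

Otherwise, shorten the interval between $\widehat s(x)$ and $\widehat s(x')$ by $3\varepsilon$ at each end. The result lies in $(0,1)$ and has length at least $2^{-J}$. Let $j\le J$ be the smallest index for which it contains a multiple $t$ of $2^{-j}$. This multiple is unique, since one of any two consecutive multiples is a multiple of $2^{-j+1}$. Hence $t$ is among the levels of both points.

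The level $t$ lies between $s(x)$ and $s(x')$. By continuity $s$ takes the value $t$, so $z_t$ exists. Its score lies between $\widehat s(x)$ and $\widehat s(x')$, at least $2\varepsilon$ from each. The left side of (5) is thus $0$ if $\widehat s(x)<\widehat s(x')$, and $\omega(\widehat s(x)-\widehat s(x')+4\varepsilon)$ otherwise. This proves (5).

Adding $v(x,z)\le V(x)$ and $v(z,x')\le V(x')$, we obtain from (5) that

$$y(x)-V(x)-\omega(\widehat s(x)-\widehat s(x')+22\varepsilon)\le y(x')+V(x').$$

For real $t$, define $H(t)=\sup_x[y(x)-V(x)-\omega(\widehat s(x)-t)]_+$. This function is nondecreasing, takes values in $[0,1]$, and satisfies pointwise

$$H(\widehat s)\ge y-V,\qquad H(\widehat s-22\varepsilon)\le y+V.$$

If $\alpha=1$, then $H$ is $L$-Lipschitz. The claim follows with $u=\widehat s$ and $h(t)=(1-\varepsilon)H(t)+\varepsilon t$.

If $\alpha=0$, use the continuous function $\bar H(t)=\varepsilon^{-1}\int_t^{t+\varepsilon}H$. Let $u(x)$ be the smallest $t\in[\widehat s(x)-23\varepsilon,\widehat s(x)]$ with $\bar H(t)\ge y(x)-V(x)$. Then $|\bar H\circ u-y|\le V$. Take $h(t)=\bar H(t)+\varepsilon t$, and map the domain $[-23\varepsilon,1]$ affinely onto $[0,1]$, which moves $u$ by at most $23\varepsilon$. □

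*Proof of the upper bound in Theorem 2.* Choose a dyadic $\varepsilon$ of the order stated, so that $m\ge C\ell^3\varepsilon^{-2}$ and $n\ge C\ell\varepsilon^{-2-D}$. If $\varepsilon$ is not small, the bound is trivial because $\Delta_\alpha\le1$.

With probability at least $0.98$, $\|\widehat s-s\|_\infty\le\varepsilon$ and every cell contains enough instances of the third part. These instances are selected by cell membership alone, so Lemma 1(a) applies with $\eta=\varepsilon^3$. There are at most $C\ell\varepsilon^{-2}$ estimates, and all have the required accuracy except with probability $0.01$.

On these events, (4) gives $v\le0$ under FOP$_\alpha$, and the test accepts. The test rejects whenever a probe of scale $i$ has $V>4a_i$. The probes are independent, so the probability that none does is at most $\exp(-\mu)$, where

$$\mu=\sum_{i=0}^J4^iP(V>2^{i+2}\varepsilon)\ge\frac{\|V\|^2-16\varepsilon^2}{64\varepsilon^2}.$$

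The inequality holds because, when $V>4\varepsilon$, the largest $i$ with $2^{i+2}\varepsilon<V$ satisfies $4^i\ge V^2/(64\varepsilon^2)$. By Lemma 4, $\mu\ge5$ once $\Delta_\alpha\ge C\varepsilon$. □

## 5 CONCLUSIONS

The assumption behind calibration-based PU learning can be verified with far fewer gold labels than propensity score estimation requires, provided that the link is regular or the labeled instances are chosen. With neither, no amount of PU data helps beyond logarithms. Choosing the instances is the stronger remedy: it removes the dimension from the exponent of the gold label cost and leaves it only in the cheap PU sample.

Several questions remain. The constants depend on $d$, the tests use the smoothness parameters, and we make no efficiency claim for the list construction of Section 3. We have not closed the logarithmic gaps, or removed the known density and the restrictions on $d$ from Theorem 1. FOP mechanisms with a non-invertible $w$ are not part of our null hypothesis.

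## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. All proofs appear in the main text or in the supplement.

## A SUPPLEMENTARY MATERIAL

We use two entropy bounds (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.7.5).

- **(E1)** A Hölder ball of smoothness $\gamma$ on $[0,1]^j$ has a sup-norm $t$-net of size $\exp(Ct^{-j/\gamma})$.
- **(E2)** The nondecreasing functions $[0,1]\to[0,1]$ have an $L_2[0,1]$ $t$-net of size $\exp(C/t)$.

### A.1 PROOF OF LEMMA 2

**The case $1<\alpha\le2$.** Put $\delta=\varepsilon^{1/\alpha}$. By (2) and Lemma 1(b), we obtain $\widehat s\in\Sigma$ with $\|\widehat s-s\|_\infty\le\delta$, with probability at least $0.99$. Let $U$ be the interval of points of $[0,1]$ within $\delta$ of the range of $\widehat s$. It contains the range of $s$. Define

$$\mathcal G=\{h\in\mathcal H_\alpha:\ h\circ u\in\Sigma\text{ for some }u\in\Sigma\text{ with }\|u-\widehat s\|_\infty\le\delta\}.$$

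Members of $\mathcal G$ are bounded by $1+L$. Under FOP$_\alpha$, the true link belongs to $\mathcal G$. Put $q=\min(1,\alpha/\beta)$.

*Claim. For $r\in[\delta,1]$, the set $\mathcal G$ splits into at most $\exp(Cr^{-q})$ classes such that the difference $F$ of any two links in a class satisfies*

$$|F|\le Cr^\alpha\quad\text{and}\quad|F'|\le Cr^{\alpha-1}\quad\text{on }U. \tag{6}$$

First, (E1) gives $\exp(C/r)$ classes in which $|F|\le r^\alpha$ on $[0,1]$. By the mean value theorem, every interval of length $r$ then contains a point where $|F'|\le2r^{\alpha-1}$. Hölder continuity of $F'$ gives (6).

It remains to obtain $\exp(Cr^{-\alpha/\beta})$ classes. The idea is that a link can be read off along a single line segment. For $h\in\mathcal G$, choose a corresponding $u$, and an affine map $\gamma:[0,1]\to\mathcal X$ from a minimizer of $u$ to a maximizer. Both $u\circ\gamma$ and $h\circ u\circ\gamma$ lie in a fixed univariate Hölder ball of smoothness $\beta$. Classify $h$ by these two functions up to sup-norm error $r^\alpha$, and by $h'(\min U)$ up to error $r^{\alpha-1}$. By (E1), the number of classes is as required.

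Let $h_1,h_2$ be in one class, and let $U_1\subset U$ be the range of $u_1$. Every $t\in U_1$ equals $u_1(\gamma_1(\lambda))$ for some $\lambda$, so

$$|F(t)|\le\|h_1\circ u_1\circ\gamma_1-h_2\circ u_2\circ\gamma_2\|_\infty+L\|u_1\circ\gamma_1-u_2\circ\gamma_2\|_\infty\le Cr^\alpha.$$

Every point of $U$ is within $2\delta\le2r$ of $U_1$. If $U_1$ has length at least $r$, the mean value theorem shows that every point of $U$ is within $3r$ of a point where $|F'|\le Cr^{\alpha-1}$. If $U_1$ is shorter, then $U$ has length at most $5r$, and $\min U$ is such a point. In both cases, Hölder continuity gives the second bound in (6), and integration from $U_1$ gives the first. This proves the claim.

Take one link $h$ from each class at $r=\delta$, and include the candidate

$$f=h(\widehat s)-h'(\widehat s)\,\widehat s,\qquad b=h'(\widehat s).$$

By Taylor's theorem, $|f+bs-h\circ s|\le L\delta^\alpha=L\varepsilon$. This gives (L2), and together with (6) it gives (L1). Also $\log|\mathcal L|\le C\delta^{-q}\le C\varepsilon^{-1/\beta}\le C\varepsilon^{-D/2}$.

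To bound $I(\mathcal L)$, use the claim at radii $Cr^{\alpha-1}$ and the size of the list at smaller radii. This yields

$$I(\mathcal L)\le C\sum_{j\ge0:\ 2^j\delta\le1}(2^j\delta)^{\alpha-1-q/2}.$$

If $\alpha-1>q/2$, the sum is bounded. Then (L3) follows from $\sqrt{k/(mn)}\le\sqrt k/m\le C\varepsilon^2$.

Otherwise $\alpha\le3/2$, and $I(\mathcal L)\le C\ell\,\delta^{\alpha-1-q/2}\le C\ell\,\varepsilon^{1-1/\alpha-1/(2\beta)}$. By (2),

$$\sqrt{k/(mn)}\le C\ell^{-1}\varepsilon^{1-D/4+1/\alpha+D/(2\alpha)}.$$

Therefore

$$I(\mathcal L)\sqrt{k/(mn)}\le C\varepsilon^{\,2+\frac{d(2-\alpha)-2\alpha}{4\alpha\beta}}\le C\varepsilon^2,$$

because $d(2-\alpha)\ge3\ge2\alpha$.

**The case $\alpha=1$.** Use the same construction with $\delta=\varepsilon$, $f=h(\widehat s)$ and $b=0$, and omit the derivative from the classification. The segment argument gives $|F|\le C\varepsilon$ on $U_1$, and the Lipschitz property extends this to $U$. Since $|f-h\circ s|\le L\varepsilon$ and $I(\mathcal L)=1$, properties (L1)–(L3) follow as before.

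**The case $0<\alpha<1$.** Inserting an estimate of $s$ into the link would require accuracy $\kappa=\varepsilon^{1/\alpha}$, which (2) does not provide. Instead, we screen possible posteriors by the order they induce.

Let $\mathcal N\subset\Sigma$ be a sup-norm $\varepsilon$-net with $\log|\mathcal N|\le C\varepsilon^{-D}$. For $f\in\mathcal N$, define

$$\mathcal S_f=\big\{u\in\Sigma:\ f(x)-f(x')\le2\varepsilon+L(u(x)-u(x'))_+^\alpha\text{ for all }x,x'\big\}.$$

Each constraint is either void or a lower bound on $u(x)-u(x')$. Hence $\mathcal S_f$ is convex and compact. Discard $f$ if this set is empty. Under FOP$_\alpha$, a net element $f_0$ within $\varepsilon$ of $y$ has $s\in\mathcal S_{f_0}$.

For each pair $f_1,f_2$ whose sets are at $L_2(p)$ distance at least $\kappa$, take closest points $u_j\in\mathcal S_{f_j}$. On the second PU part, compute

$$\sum_i\big(u_1(x_i)-u_2(x_i)\big)\Big(s_i-\frac{u_1(x_i)+u_2(x_i)}2\Big).$$

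Discard $f_2$ if the sum is positive, and $f_1$ otherwise.

If $s\in\mathcal S_{f_1}$, convexity gives $\langle u_1-u_2,s-u_1\rangle\ge0$. Each summand then has mean at least $\|u_1-u_2\|^2/2$, variance at most $\|u_1-u_2\|^2$, and absolute value at most $1$. By Bernstein's inequality, the comparison discards $f_1$ with probability at most $\exp(-cn\kappa^2)$. The case $s\in\mathcal S_{f_2}$ is symmetric. By (2) and a union bound, $f_0$ survives with probability at least $0.99$.

Any two survivors $f_1,f_2$ have $u_j\in\mathcal S_{f_j}$ with $\|u_1-u_2\|<\kappa$. The function

$$h_j(t)=\max_x\big[f_j(x)-L(u_j(x)-t)_+^\alpha\big]$$

is nondecreasing, is $\alpha$-Hölder with constant $L$, and satisfies $f_j\le h_j\circ u_j\le f_j+2\varepsilon$. By Jensen's inequality, $\|h_2\circ u_2-h_2\circ u_1\|\le L\kappa^\alpha=L\varepsilon$. Thus $f_1$ and $f_2$ are within $C\varepsilon$ of nondecreasing functions of the same variable $u_1$.

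Write $f^\uparrow$ for the quantile function of $f(x)$. The map $f\mapsto f^\uparrow$ does not increase $L_2$ distances, and it preserves them between nondecreasing functions of a common variable. Consequently, any two survivors satisfy

$$\|f_1-f_2\|\le\|f_1^\uparrow-f_2^\uparrow\|_{L_2[0,1]}+C\varepsilon.$$

By (E2), we can select $\exp(C/\varepsilon)$ survivors that cover all survivors within $C_1\varepsilon$, for a constant $C_1$.

Finally, estimate $s$ from the first PU part to sup-norm accuracy $\varepsilon$. Let $\mathcal L$ consist of the pairs $(f,0)$ with $f$ selected and $\Delta_\alpha(\widehat s,f)\le(C_1+2)\varepsilon$. Under FOP$_\alpha$, the representative of $f_0$ passes this filter, which gives (L1). The Lipschitz property of $\Delta_\alpha$ gives (L2). Property (L3) holds because $I(\mathcal L)=1$ and $D\ge2$. □

### A.2 PROOF OF THE UPPER BOUND IN THEOREM 1

Let $\varepsilon$ be a large multiple of $m^{-2/(4+D)}+r_\alpha\log^2m$. We may assume that it is small, and we have $\ell\le\log m$.

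If $r_\alpha=m^{-1/(2+D)}$, then $n\ge m\ge C\ell\varepsilon^{-2-D}$. Estimate both posteriors by Lemma 1(b), and reject when $\Delta_\alpha(\widehat s,\widehat y)>2\varepsilon$. This test works at resolution $5\varepsilon$.

Otherwise $\alpha>0$ and (2) holds. The list is independent of the data used in Step 2, so the conclusions of Lemmas 2 and 3 hold together with probability at least $0.9$. Under FOP$_\alpha$, property (L1) gives a candidate with $T\le C_*\varepsilon^2$, which fixes $C_*$. If $\Delta_\alpha\ge C\varepsilon$ with $C$ large enough, then (L2) gives $T>C_*\varepsilon^2$ for every candidate. □

### A.3 PROOFS OF THE LOWER BOUNDS

In each case we construct two priors. The first is supported on the null, and the second gives probability at least $0.9$ to pairs with $\Delta_0\ge c\tau$. We show that the induced laws of the data are within $0.1$ in total variation. Every test then has errors summing to at least $0.8$ at resolution $c\tau$.

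**Common ingredients.** Let $\xi:\mathcal X\to[-1,0]$ be a smooth function of the first coordinate, equal to $-1$ on the left third $\mathcal X_-$ of the cube and to $0$ on the right third. Given a small amplitude $a$, divide the right third into congruent cubes $Q$ with side between $C_0a^{1/\beta}$ and $2C_0a^{1/\beta}$. In this subsection, $k\asymp a^{-D}$ denotes their number.

Let $\psi_Q$ be the rescaling to $Q$ of a fixed smooth function with values in $[0,1]$. It is supported in the interior of $Q$ and equals $1$ on the concentric cube of half the side, called the *core*. For $\theta\in[-1,1]^k$, put $\Psi_\theta=\sum_Q\theta_Q\psi_Q$.

If $C_0$ is large and $a$ is small, then by scaling, every function

$$a_0+a_1\xi+a_2\Psi_\theta+a_3\Psi_\theta^3,\qquad a_0\in\{\tfrac14,\tfrac12\},\quad|a_1|,|a_2|,|a_3|\le a,$$

belongs to $\Sigma$. All posteriors below have this form and satisfy $0<s<y<1$.

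**Lemma 5.** *Let $B$ be a set of probability at least $c$. Suppose that $s(x')-s(x)\ge\tau$ and $y(x)-y(x')\ge\tau$ for all $x\in\mathcal X_-$ and $x'\in B$. Then $\Delta_0(s,y)\ge c'\tau$.*

*Proof.* If $|s-u|+|y-h\circ u|<\tau/2$ at some $x\in\mathcal X_-$ and at some $x'\in B$, then $u(x')>u(x)$ and $h(u(x'))<h(u(x))$. This is impossible for increasing $h$. So the sum is at least $\tau/2$ on the whole of one of the two sets. □

**The first term of Theorem 1.** Let $a=2\tau$ and

$$s=\tfrac14+\tau\xi,\qquad y=\tfrac12+\tau\xi+2\tau\Psi_\theta.$$

For $\theta=0$ the link is $t+1/4$, which belongs to every $\mathcal H_\alpha$. Under the second prior, the $\theta_Q$ are independent uniform signs. With probability at least $0.9$, Lemma 5 applies to the union of the cores with $\theta_Q=-1$.

The PU sample has the same law under both priors. For the calibration sample, put $v_Q=16\tau^2\|\psi_Q\|^2\le C\tau^2/k$. With $\theta'$ an independent copy of $\theta$, the chi-square divergence satisfies

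$$1+\chi^2=E\Big(1+\sum_Q\theta_Q\theta_Q'v_Q\Big)^m\le\exp\Big(\frac{m^2}2\sum_Qv_Q^2\Big)\le\exp(Cm^2\tau^{4+D}).$$

The divergence is small for $\tau=cm^{-2/(4+D)}$.

**The second term of Theorem 1.** We may assume $r_\alpha\ge1/m$, since otherwise the first term dominates.

*Parameters.* Fix a nondecreasing $C^2$ function $\Phi$ that vanishes on $(-\infty,0]$, equals $t^3$ on $[0,1]$, and is constant on $[2,\infty)$. Choose a small constant $c_1$, and then a smaller constant $c_2$. Put

$$\delta=c_2r_\alpha,\qquad\kappa=\begin{cases}(\delta/c_1)^{1/\alpha},&\alpha>0,\\ \delta/n,&\alpha=0,\end{cases}\qquad a=\kappa+\delta.$$

Let $K=\lceil2\log_2k\rceil$, $\eta=(3K)^{-2}$ and $\tau=\delta\eta^3/2$. Then $\tau\ge cr_\alpha/\log^6m$. Consider

$$s=\tfrac14+(\kappa\eta+\tau)\xi+\kappa\Psi_\theta,\qquad y=s+\tfrac14+\delta\Psi_\theta^3. \tag{7}$$

*Priors.* For a polynomial $P$ of degree at most $3K$, the extremal property of the Chebyshev polynomial $T_{3K}$ gives

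$$|P(-\eta)|\le T_{3K}(1+2\eta)\max_{[0,1]}|P|\le4\max_{[0,1]}|P|.$$

Here $T_{3K}(1+2\eta)\le\cosh2$, because $1+2\eta\le\cosh(2/(3K))$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[0,1]$ of total variation at most $4$ with $\int P\,d\sigma=P(-\eta)$ for all such $P$.

Let $\mu_0$ be $\sigma^+$, and let $\mu_1$ be $\sigma^-$ plus a unit mass at $-\eta$, both divided by their common total mass. These probability measures have equal moments up to order $3K$. Moreover, $\mu_0$ is supported on $[0,1]$ and $\mu_1(\{-\eta\})\ge1/4$. The two priors draw the $\theta_Q$ independently from $\mu_0$ and from $\mu_1$, respectively.

*The first prior satisfies the null.* If all $\theta_Q\ge0$, then $y=h\circ s$ with

$$h(t)=t+\tfrac14+\delta\,\Phi\big((t-\tfrac14)/\kappa\big).$$

This link is strictly increasing. For $\alpha>0$, its last term has Hölder seminorm of order $\alpha$ at most $C\delta\kappa^{-\alpha}=Cc_1$. For $\alpha\ge1$, the derivative of that term is also at most $Cc_1$. Since $L\ge2$, we have $h\in\mathcal H_\alpha$.

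*The second prior reverses the order.* On $\mathcal X_-$,

$$(s,y)=(\tfrac14-\kappa\eta-\tau,\ \tfrac12-\kappa\eta-\tau).$$

On a core with $\theta_Q=-\eta$,

$$(s,y)=(\tfrac14-\kappa\eta,\ \tfrac12-\kappa\eta-2\tau).$$

With probability at least $0.9$ there are at least $k/8$ such cores. Lemma 5 then gives $\Delta_0\ge c\tau$.

*The priors are indistinguishable.* The features have the same law under both priors. With probability at least $0.99$, every cube contains at most $C(n/k+\log k)$ PU instances and at most $C(m/k+\log k)$ calibration instances. Condition on such features. Labels in different cubes are independent, and labels outside the cubes do not depend on $\theta$.

Fix a cube and use $\theta_Q=0$ as the reference law. Its $i$-th label has likelihood ratio $1+Z_i(\theta_Q)$. By (7), $Z_i$ is a polynomial of degree at most $3$ in $\theta_Q$, and it has mean zero under the reference law. Also $|Z_i|\le\lambda_i$, where $\lambda_i=C\kappa$ for a PU label and $\lambda_i=Ca$ for a gold label. Hence

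$$\sum_i\lambda_i^2\le C(n\kappa^2+ma^2)a^D+Ca^2\log k\le1. \tag{8}$$

The last inequality holds for small $c_2$. Indeed, $a^2\log k$ is then small, and the other term is bounded as follows.

- If $\alpha\ge1$, then $a\le2\kappa$, $m\le n$, and $n\kappa^{2+D}$ is small.
- If $0<\alpha<1$, then $a\le C\delta$, and both $n\delta^{2/\alpha+D}$ and $m\delta^{2+D}$ are small.
- If $\alpha=0$, then $a\le2\delta$, $n\kappa^2\le\delta^2$, and $m\delta^{2+D}$ is small.

The difference of the two mixture likelihood ratios in this cube is

$$\sum_S\int\prod_{i\in S}Z_i(t)\,d(\mu_0-\mu_1)(t),$$

where $S$ ranges over sets of labels in the cube. Terms with different $S$ are orthogonal under the reference law. Terms with $|S|\le K$ vanish by moment matching. By (8), the squared $L_2$ norm of the sum is at most

$$4\sum_{|S|>K}\prod_{i\in S}\lambda_i^2\le4\sum_{j>K}\frac1{j!}\le C4^{-K}.$$

Summing over cubes, the conditional total variation distance is at most $Ck2^{-K}\le C/k$, which is small when $c_2$ is small. This proves the lower bound in Theorem 1. □

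**The lower bound in Theorem 2.** For the term in $n$, use (7) with $\alpha=1$ and $\delta=c_2n^{-1/(2+D)}$, and reveal the classes of all $n$ instances. This gives at least as much information as any audit. Each instance now has three possible outcomes, with probabilities $(s,\,y-s,\,1-y)$. In a cube with $\theta_Q=0$, these equal $(1/4,1/4,1/2)$.

The likelihood ratios again have the form $1+Z_i(\theta_Q)$, with $Z_i$ cubic, centered and bounded by $Ca\le C'\kappa$. Thus (8) and the rest of the argument are unchanged. The null links lie in $\mathcal H_1\subset\mathcal H_0$, and $\tau\ge cn^{-1/(2+D)}/\log^6n$.

For the term in $m$, take $s=1/4+\tau\xi$ and $y=1/2\pm\tau\xi$. The plus sign satisfies FOP$_1$. For the minus sign, Lemma 5 applies with $B$ equal to the right third of the cube. The PU sample has the same law in both cases.

Given that sample, the classes are independent. An instance with $s_i=1$ has class $1$, and an instance with $s_i=0$ has class $1$ with probability $(y(x_i)-s(x_i))/(1-s(x_i))$. Each request therefore adds at most $C\tau^2$ to the Kullback–Leibler divergence, however it is chosen. By the chain rule and Pinsker's inequality, the total variation distance is at most $0.1$ for $\tau=cm^{-1/2}$. □
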